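# Polyhedral Certifications for Multilayered Perceptrons via Gauge Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sound certification of a multilayered perceptron (MLP) is a region around an input on which the prediction is constant. Papamichail et al. compute maximal sound intervals with a verifier, find their optimization intractable, and leave polyhedra open. We show that passing to polyhedra can make optimization easier. Consider any nondegenerate cost that is monotone and sublinear in the gauge of the region. One example measures tolerance to Gaussian noise, and another extends the harmonic mean of the edge lengths. For every MLP on $\mathbb R^d$, $\tilde O(kd/\varepsilon)$ verifier calls yield a sound polytope whose cost is within a factor $1+\varepsilon$ of the best sound polyhedron with $k$ facets. The hidden terms are polylogarithmic in $1/\varepsilon$, the conditioning of the cost, and the inverse relative distance to the decision boundary. The output may have more than $k$ facets, but it has a linear description of size $\tilde O(kd/\varepsilon)$. For Gaussian noise and fixed $\varepsilon$, we prove a nearly matching oracle lower bound for $k$ up to exponential in $d$. For the harmonic mean, insisting on an interval makes the number of calls exponential. For both costs our algorithm runs in randomized polynomial time with an NP oracle. Volume is not a cost of this kind. For its $d$-th root we give a separate approximation scheme, which makes polynomially many calls for fixed $\varepsilon$ when the optimum covers a constant fraction of the domain.

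## 1 Introduction

Neural networks can change their prediction under perturbations too small for a person to notice [2]. A *sound certification* rules this out locally. It is a region around an input $\mathbf x$ on which the prediction is provably constant. A formal verifier can check a proposed region, but it does not say which region to propose, and each check is NP-hard [3]. The basic question is therefore how good a region can be found with a given number of verifier calls.

Most work concerns *intervals*, that is, axis-aligned boxes [4,5,6]. Papamichail, Varsos, Flouris and Marques-Silva [1] arrange the intervals around $\mathbf x$ in a lattice and traverse it using counterexamples. They also introduce *complete* certifications, which contain the whole class of $\mathbf x$. They find an asymmetry: the minimum complete interval takes polynomially many calls, whereas maximizing the volume of a sound interval is NP-hard. On the sound side they obtain maximality in general, and optimality for spheres. They propose polyhedral certifications as the next step.

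Polyhedral regions have been computed by linear relaxation [7,8] and, in robotics, by local search [9,10]. To our knowledge, no such method approximates the global optimum with polynomially many calls. The approximation scheme of [11] for empty convex bodies assumes a fixed dimension and an explicit point set.

One might expect polyhedra to be harder than intervals. We show the opposite for a broad class of objectives. We describe a convex region by its *gauge*, and measure it by a monotone, sublinear, nondegenerate *cost* of that gauge (Def. 2). Our main result (Th. 2) is the following.

> For every such cost and every MLP, $\tilde O(kd/\varepsilon)$ verifier calls suffice to find a sound polytope whose cost is at most $1+\varepsilon$ times that of every sound polyhedron with $k$ facets.

The facet directions are not fixed in advance, the class need not be convex, and the counterexamples may be chosen adversarially. The bound counts calls, and hides logarithmic terms that Th. 2 makes explicit. The output is a projection of a small system of linear inequalities and may have many more than $k$ facets.

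Three further results describe the scope of this theorem.

- For the Gaussian cost, any fixed approximation ratio needs $\Omega(kd/\log(k+1))$ oracle calls, provided $\log(k+1)$ is at most a small multiple of $d$ (Th. 4).
- The same algorithm and bound apply to complete certifications, measured through their support functions and compared with polytopes on $k$ vertices (Th. 3). In this setting the asymmetry of [1] disappears.
- Volume is not covered by Th. 2. If a sound $k$-facet polyhedron covers a fraction $\mu$ of the domain, then for $3/d\le\varepsilon\le1$ we attain $e^{-\varepsilon}\mu^{1/d}$ in the $d$-th root of the volume with $k(2d/\mu)^{O(\log(2/\mu)/\varepsilon)}$ calls (Th. 5).

The method joins two older ideas. In integer programming, gauges of convex sets that avoid a given set generate cuts, and cuts can be averaged [12,13]. In learning theory, the halving algorithm queries an aggregate of all surviving hypotheses [14,15], which can be sampled with an NP oracle [16]. The usual aggregate is a majority vote, which is not convex. We show that the average of the gauges can replace it, while preserving convexity and cost. Th. 5 uses dependent random choice [17] instead.

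| Work | Sound certification | Guarantee on its size |
|---|---|---|
| [4,5] | spheres, symmetric intervals | limited by a relaxation |
| [6] | intervals | maximal |
| [1] | intervals | maximal; optimal among spheres |
| [7,8] | polytopes, unions of polytopes | no ratio for a single polytope |
| [9] | polytopes | local search |
| This work | polytopes | ratio $1+\varepsilon$ against all $k$-facet polyhedra, for the costs of Def. 2 |

*Table 1. Comparison with earlier work.*

**Outline.** Sec. 2 fixes notation. Sec. 3 introduces gauges and costs, and Sec. 4 gives the traversal algorithm. Sec. 5 contains the optimization results, and Sec. 6 treats running time. All proofs are in Appendix A.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. We denote the closed unit $\ell_1$-ball by $B_1$ and the standard Gaussian measure on $\mathbb R^d$ by $\gamma$.

*Multilayered Perceptrons.* An MLP with ReLU activations maps a full-dimensional compact interval $\mathbb F\subset\mathbb R^d$ to scores $\sigma_j$. We translate the input $\mathbf x\in\mathbb F$ to the origin and call its class $c$. A tie counts as a change of prediction, so
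$$\mathcal D_c=\{\mathbf y\in\mathbb F:\sigma_c(\mathbf y)>\sigma_j(\mathbf y)\text{ for all }j\ne c\},\qquad \mathcal X=\mathbb F\setminus\mathcal D_c .$$
We assume $\mathbf 0\in\mathcal D_c$ and $\mathcal X\neq\varnothing$. We put
$$\Delta=2+\operatorname{diam}_1(\mathbb F)/\operatorname{dist}_1(\mathbf 0,\mathcal X),$$
where both quantities are measured in $\ell_1$. Maxima, minima and absolute values can be computed with a constant number of ReLUs each.

*Formal MLP Verification.* Suppose $K$ is described by linear inequalities, possibly with auxiliary real variables. Deciding whether $K$ meets $\mathcal X$ is then a mixed integer linear program. Its integer variables come only from the network and the choice of a rival class.

*Standard Tools.* We use the following facts.

- **(T1)** A binomial variable with $m$ trials and success probability at most $\delta$ is at least $2\delta m$ with probability at most $e^{-\delta m/3}$.
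- **(T2)** For $n\le d$, the least singular value of an $n\times d$ standard Gaussian matrix is below $\sqrt d-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [18].
- **(T3)** The expected maximum of $N$ centered Gaussian variables of variance at most $s^2$ is at most $s\sqrt{2\ln N}$. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
- **(T4)** With an NP oracle, one can sample uniformly from the satisfying inputs of a satisfiable Boolean circuit in expected polynomial time [19].

## 3 Polyhedra in Higher Dimensions

**Definition 1 (Gauge).** A *gauge* is a convex, positively homogeneous function $g:\mathbb R^d\to[0,\infty)$. Its *body* is $K_g=\{\mathbf y:g(\mathbf y)\le1\}$.

Gauges correspond bijectively to closed convex sets with the origin in their interior. Smaller gauges have larger bodies. The polyhedra with at most $k$ facets have the gauges
$$g(\mathbf y)=\max\{0,\langle\mathbf u_1,\mathbf y\rangle,\dots,\langle\mathbf u_k,\mathbf y\rangle\}.\tag{1}$$
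Intervals are a special case with $k=2d$.

### 3.1 Operations on Gauges & the Averaging Operator

The intersection operator of [1] is the pointwise maximum of gauges. We use instead their *average* $\bar g=\frac1m\sum_{i}g_i$, known in convex geometry as the polar mean [20]. This operation leaves the interval lattice. For example, the rectangles with gauges $\max\{2|y_1|,|y_2|\}$ and $\max\{|y_1|,2|y_2|\}$ average to an octagon.

Averages have short descriptions. Suppose $g_i(\mathbf y)=\max\{0,\max_{j\in[k]}\langle\mathbf w_{ij},\mathbf y\rangle\}+\beta\|\mathbf y\|_1$ with $\beta>0$. Then $\{\bar g\le b\}$ is the projection onto $\mathbf y$ of
$$t_i\ge0,\qquad t_i\ge\langle\mathbf w_{ij},\mathbf y\rangle,\qquad-\mathbf z\le\mathbf y\le\mathbf z,\qquad\frac1m\sum_i t_i+\beta\sum_l z_l\le b .\tag{2}$$
This system has $O(mk+d)$ inequalities and no integer variables.

### 3.2 Polyhedral Objectives

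**Definition 2 (Cost).** A *cost* is a map $\Phi$ from gauges to $[0,\infty)$, given with constants $0<\varphi\le\psi$, such that:

1. $g\le g'$ implies $\Phi(g)\le\Phi(g')$;
2. $\Phi(tg)=t\Phi(g)$ for $t\ge0$, and $\Phi(g+g')\le\Phi(g)+\Phi(g')$;
3. $\Phi(\max\{0,\langle\mathbf u,\cdot\rangle\})\ge\varphi\|\mathbf u\|_\infty$ for all $\mathbf u$, and $\Phi(\|\cdot\|_1)\le\psi$.

Its *condition number* is $\chi=\psi/\varphi$.

The reciprocal $1/\Phi$ is a generalized radius, so a low cost means a large region. The main examples have the form $\Phi(g)=\mathbb E\,g(Y)$ for a random perturbation $Y$. The following three all have $\chi=2d$.

| Cost | Law of $Y$ | $\varphi$ | $\psi$ | Meaning of $1/\Phi$ |
|---|---|---|---|---|
| Gaussian | $\gamma$ | $1/\sqrt{2\pi}$ | $d\sqrt{2/\pi}$ | tolerated noise level (Prop. 1) |
| Sign | uniform on $\{\pm1\}^d$ | $1/2$ | $d$ | half the minimum edge of a symmetric interval |
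| Axis | uniform on $\{\pm\mathbf e^i\}$ | $1/(2d)$ | $1$ | half the harmonic mean edge of a symmetric interval |

*Table 2. Three costs.*

The harmonic mean lies between the minimum edge length and the $d$-th root of the volume, two of the objectives of [1].

**Proposition 1.** Let $g\ne0$ be a gauge.

(a) If $\langle\mathbf u,\cdot\rangle\le g$, then $\|\mathbf u\|_\infty\le\Phi(g)/\varphi$. Consequently $g\le(\Phi(g)/\varphi)\|\cdot\|_1$.

(b) For the Gaussian cost, $\tau=\sup\{t:\Pr[tY\in K_g]\ge3/4\}$ satisfies $1/4\le\tau\,\Phi(g)\le5/2$.

## 4 Sound & Complete Polyhedral Certifications

**Definition 3.** A closed convex set $K$ containing the input is *sound* if $K\cap\mathcal X=\varnothing$, and *complete* if $K\supseteq\mathcal D_c$. A gauge is sound if its body is sound, that is, if $g>1$ on $\mathcal X$.

Each point of $\mathcal X$ thus imposes a *linear* constraint on the gauge. An average of sound gauges is sound, however complicated $\mathcal X$ is.

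### 4.1 Verification Oracles

Given $K$, the *soundness oracle* returns a point of $K\cap\mathcal X$ or reports that there is none. The *completeness oracle* does the same for $\mathcal D_c\setminus K$. These are the oracles of [1], applied to convex sets. Either may return any valid counterexample.

Our upper bounds query only polytopes, except when Th. 2(b) is applied to a non-polyhedral family. Our lower bounds allow all closed convex queries to both oracles, but no other access to the network. Until Sec. 6 we count calls and do not restrict other computation.

### 4.2 The Averaging Traversal Algorithm

A counterexample to one candidate may refute only that candidate. Algorithm 1 therefore queries a slightly shrunken average of the candidates. A counterexample to this body refutes a fixed fraction of them.

Call a family of gauges *$\Gamma$-round* if, for some $\beta>0$, all its members satisfy $\beta\|\cdot\|_1\le g\le\Gamma\beta\|\cdot\|_1$.

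> **Algorithm 1: AveragingTraversal**
>
> **Input:** a finite $\Gamma$-round family $\mathcal G$ and $0<\delta\le1/8$.
>
> 1. Set $V\gets\mathcal G$ and $m\gets\lceil(3/\delta)(d\ln(3\Gamma/\delta)+1)\rceil$.
> 2. If $V=\varnothing$, return *none*.
> 3. Draw $g_1,\dots,g_m$ independently and uniformly from $V$. Set $\hat g\gets\bar g/(1-4\delta)$.
> 4. Query $K_{\hat g}$. If it is sound, return $\hat g$.
> 5. For the counterexample $\mathbf p$, set $V\gets\{g\in V:g(\mathbf p)>1\}$. Go to step 2.

**Theorem 1.** Algorithm 1 returns a sound gauge, or correctly reports that $\mathcal G$ has no sound member. For $\mathcal G\neq\varnothing$, it makes at most $2(1+\delta^{-1}\ln|\mathcal G|)$ calls in expectation. The samples can also be chosen deterministically so that it makes at most $1+\delta^{-1}\ln|\mathcal G|$ calls.

The algorithm need not find a sound member of $\mathcal G$. Every gauge in the returned average may be unsound on its own.

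## 5 Optimization over Polyhedral Certifications

Fix a cost $\Phi$. Let $\mathrm{OPT}_k$ be the infimum of $\Phi$ over the sound gauges of the form (1), with arbitrary real coefficients. For $0<\varepsilon\le1$, put $\Lambda=\log(2\chi/\varepsilon)$.

### 5.1 On the Tractability of Sound Optimization

**Theorem 2.** For every cost and every MLP, the following hold deterministically.

(a) For every $k\ge1$,
$$O\big(\log\Delta+kd\Lambda^2/\varepsilon\big)$$
soundness calls suffice to find a sound polytope of cost at most $(1+\varepsilon)\mathrm{OPT}_k$. The output and all queries are projections of systems of $O(kd\Lambda/\varepsilon)$ linear inequalities.

(b) Let $\mathcal H$ be any given family of at most $2^s$ gauges, with $s\ge1$. Then $O(\log\Delta+s\Lambda/\varepsilon)$ soundness calls suffice to find a sound gauge of cost at most $(1+\varepsilon)\Phi(g)$ for every sound $g\in\mathcal H$.

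Part (b) covers any convex shapes with $s$-bit descriptions, such as rotated boxes, zonotopes and ellipsoids. The network affects the number of calls only through $\log\Delta$.

**Corollary 1.** If $\mathcal X$ is a union of $k$ convex sets, the polytope of Th. 2(a) is within a factor $1+\varepsilon$ of *every* sound gauge. One may take $k$ to be the number of activation patterns on $\mathbb F$ times the number of rival classes.

The gain over intervals can be large. Let $\mathbb F=[-d,d]^d$ and $\mathcal X=\{\mathbf y\in\mathbb F:\sum_i y_i\ge d\}$. A sound interval has an upper endpoint below $1$, so its Gaussian cost is at least $1/\sqrt{2\pi}$. Halfspaces give $\mathrm{OPT}_1\le1/\sqrt{2\pi d}$.

### 5.2 Complete Optimization via Polarity

For compact convex $K\ni\mathbf 0$, the support function $h_K(\mathbf u)=\max_{\mathbf y\in K}\langle\mathbf u,\mathbf y\rangle$ is a gauge that grows with $K$. We measure a complete certification by $\Phi(h_K)$. For the Gaussian cost this is the Gaussian mean width.

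**Theorem 3.** With $O(\log\Delta+kd\Lambda^2/\varepsilon)$ completeness calls, one can find a complete polytope $K$ such that $\Phi(h_K)\le(1+\varepsilon)\Phi(h_{K^*})$ for every complete $K^*$ that is the convex hull of the input and $k$ points.

### 5.3 Lower Bounds

**Theorem 4.** Let $\Phi$ be the Gaussian cost, $k\ge1$, $\rho\ge1$, and
$$n=\left\lfloor\frac{d}{128\rho^2\ln(k+1)}\right\rfloor .$$
Suppose a randomized algorithm makes at most $T$ oracle calls and, on every MLP, returns a sound gauge of cost at most $\rho\,\mathrm{OPT}_k$ with probability at least $2/3$. Then $T\ge(kn-4)/5$. This holds already for MLPs with $O(kd^2)$ neurons.

Thus, for this cost, for fixed $\varepsilon$, and whenever $n\ge1$ at $\rho=1+\varepsilon$, Th. 2(a) is optimal up to logarithmic factors. Taking $k$ exponential in $d$ shows that some limit on the size of the competitor is necessary in the oracle model.

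It is also necessary to let the output leave the family it competes with. The next statement follows from a standard hidden-set argument, of the kind used in [21].

**Proposition 2.** Let $\Phi$ be the axis cost and let $t\le d/4$ be a positive integer. Suppose an algorithm returns, with probability at least $2/3$, a sound *interval* within a factor $d/(6t)$ of the best sound interval. Then it needs at least $\frac23 2^t-1$ calls, even on MLPs of size polynomial in $d$.

A constant-factor approximation by an interval therefore takes $2^{\Omega(d)}$ calls. By Th. 2, a polytope within $1+\varepsilon$ of the best interval takes polynomially many.

### 5.4 Sound Maximization of Volume

Let $v(K)$ be the fraction of $\mathbb F$ covered by $K$. Here the number of calls depends on how much of $\mathbb F$ the optimum covers.

**Theorem 5.** Let $0<\mu\le1$ be given, and suppose some sound polyhedron $K^*$ with at most $k$ facets has $v(K^*)\ge\mu$. For every integer $m\ge1$,
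$$O\big(kd\log(12d/\mu)\big)\cdot\mu^{-1}(12d/\mu)^{d/m}$$
soundness calls suffice to find a sound polytope $K$ with $v(K)\ge\frac12(\mu/2)^m$. In particular, for $3/d\le\varepsilon\le1$, one obtains $v(K)^{1/d}\ge e^{-\varepsilon}\mu^{1/d}$ with $k(2d/\mu)^{O(\log(2/\mu)/\varepsilon)}$ calls.

Some dependence on $\mu$ is unavoidable.

**Proposition 3.** Let $\mu=2^{-17t}$ for a positive integer $t\le d/4$, and suppose a sound interval of volume $\mu$ is promised. Finding a sound convex $K$ with $v(K)^{1/d}\ge\mu^{1/d}/3$, with probability at least $2/3$, needs at least $\frac23\mu^{-1/17}-1$ calls.

## 6 Implementation

The candidate set of Algorithm 1 is exponentially large, but it need not be stored.

**Theorem 6.** Consider a cost of Table 2 and a rational MLP, domain and input. With an NP oracle, the algorithm of Th. 2(a) can be run in expected time polynomial in the instance size, $k$ and $1/\varepsilon$. Its output is always sound, and it meets the cost bound with probability at least $2/3$.

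The NP queries used for sampling are additional to the calls counted in Th. 2. Since ReLU verification is NP-complete [3], they can be posed as verification problems on auxiliary networks.

For finitely supported perturbations, no sampling is needed. The next statement is essentially optimization over intersection cuts [12,13] by the ellipsoid method [22]. We record it for its contrast with Prop. 2.

**Proposition 4.** Let $\Phi(g)=\sum_{j\in[N]}\pi_jg(\mathbf y_j)$ be a cost, with rational points $\mathbf y_j$ and positive rational probabilities $\pi_j$. Using only the soundness oracle, one can deterministically find a sound polytope within $1+\varepsilon$ of every sound gauge. The time is polynomial in $\log\Delta$, $\Lambda$, and the bit lengths of the data and the counterexamples.

| Task | Competitors | Calls | Other computation |
|---|---|---|---|
| Sound, any cost (Th. 2) | $k$ facets | $\tilde O(kd/\varepsilon)$ | see Th. 6 for the costs of Table 2 |
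| Complete, any cost (Th. 3) | $k$ vertices | $\tilde O(kd/\varepsilon)$ | unrestricted |
| Sound, finite support (Prop. 4) | all gauges | polynomial | polynomial |
| Sound, volume (Th. 5) | $k$ facets, volume $\ge\mu$ | $k(2d/\mu)^{O(\log(2/\mu)/\varepsilon)}$ | unrestricted |

*Table 3. Algorithms and guarantees. These are worst-case bounds; we have run no experiments.*

## 7 Conclusions & Future Work

Sound gauges form a convex set, whereas the gauges of sound intervals need not. Exploiting this difference gives near-optimal polyhedral certifications for every cost of Def. 2, with a number of calls nearly linear in the size of the competitor.

Three questions remain. Can the sampling oracle of Th. 6 be removed for Gaussian noise? What is the optimal dependence on $\varepsilon$ in Th. 2(a)? For volume, is the dependence on $1/\mu$ polynomial, as in Prop. 3, or quasi-polynomial, as in Th. 5?

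## Appendix A: Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** (a) We have $\max\{0,\langle\mathbf u,\cdot\rangle\}\le g$, so $\varphi\|\mathbf u\|_\infty\le\Phi(g)$. The second claim follows because $g$ is the supremum of the linear functions below it.

(b) Markov's inequality gives $\Pr[tY\notin K_g]\le t\Phi(g)$, so $\tau\ge1/(4\Phi(g))$.

Conversely, suppose $\Pr[tY\in K_g]\ge3/4$. If $\langle\mathbf u,\cdot\rangle\le g$, then $\Pr[t\langle\mathbf u,Y\rangle\le1]\ge3/4$. The upper quartile of a standard normal variable exceeds $2/3$, so $\|\mathbf u\|_2\le3/(2t)$. Hence $g$ is $3/(2t)$-Lipschitz, and by (T3) the standard deviation of $g(Y)$ is at most $3/(2t)$. A median of $g(Y)$ is at most $1/t$, and the mean differs from a median by at most the standard deviation. Thus $\Phi(g)\le5/(2t)$. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 1.** Every returned gauge has been verified. A sound member of $\mathcal G$ is never removed, so the answer *none* is also correct. It remains to count calls.

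Let $\mathcal N$ be a maximal $\delta/(\Gamma\beta)$-separated subset of $\beta^{-1}B_1$ in the $\ell_1$ metric. Comparing volumes gives
$$|\mathcal N|\le(1+2\Gamma/\delta)^d\le(3\Gamma/\delta)^d .$$
By subadditivity, every $g\in\mathcal G$ is $\Gamma\beta$-Lipschitz in $\ell_1$. So for each $\mathbf p\in\beta^{-1}B_1$ there is $\mathbf q\in\mathcal N$ with
$$|g(\mathbf p)-g(\mathbf q)|\le\delta\qquad\text{for all }g\in\mathcal G.\tag{3}$$

Consider one iteration. Say that $g$ *holds* $\mathbf q$ if $g(\mathbf q)\le1-\delta$. Call $\mathbf q\in\mathcal N$ *light* if fewer than $\delta|V|$ members of $V$ hold it. Call the sample *good* if every light point is held by fewer than $2\delta m$ of the $g_i$. By (T1), the sample fails to be good with probability at most $|\mathcal N|e^{-\delta m/3}\le1/e$.

Suppose the sample is good and the oracle returns $\mathbf p$. Then $\beta\|\mathbf p\|_1\le\bar g(\mathbf p)\le1-4\delta$. Choose $\mathbf q$ as in (3), so that $\bar g(\mathbf q)\le1-3\delta$. Let $a$ be the fraction of the sample that holds $\mathbf q$. Gauges are nonnegative, so
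$$1-3\delta\ge\bar g(\mathbf q)\ge(1-a)(1-\delta)\ge1-a-\delta .$$
Hence $a\ge2\delta$, and $\mathbf q$ is not light. At least $\delta|V|$ members of $V$ therefore hold $\mathbf q$. By (3) they all satisfy $g(\mathbf p)\le1$ and are removed. This argument applies to every possible counterexample.

Each iteration with a good sample thus either terminates or multiplies $|V|$ by at most $1-\delta$. There are at most $1+\delta^{-1}\ln|\mathcal G|$ such iterations. Given the past, each sample is good with probability more than $1/2$, which gives the expected bound.

Goodness depends only on $V$, $\mathcal N$ and the sample. A good sample can therefore be found by exhaustive search without oracle calls, which gives the deterministic bound. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 2.** Put $\delta=\varepsilon/16$ and $C=(1+2\delta)/(1-4\delta)$. We first construct a test that, given $\lambda>0$, either finds a sound polytope of cost at most $C\lambda$ or proves $\mathrm{OPT}_k\ge\lambda$.

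*The test.* Let $\beta=\delta\lambda/\psi$. A *grid gauge* is a function
$$g=\max\{0,\langle\mathbf w_1,\cdot\rangle,\dots,\langle\mathbf w_k,\cdot\rangle\}+\beta\|\cdot\|_1,\qquad\mathbf w_j\in\beta\mathbb Z^d,\quad\|\mathbf w_j\|_\infty\le\lambda/\varphi .$$
Since $\lambda/\varphi=\beta\chi/\delta$, the grid gauges form a $(1+\chi/\delta)$-round family of size at most $(1+2\chi/\delta)^{kd}$. Let $\mathcal G_\lambda$ consist of those with cost at most $(1+2\delta)\lambda$.

Suppose $g^*$ is sound, has the form (1), and satisfies $\Phi(g^*)\le\lambda$. By Prop. 1(a), $\|\mathbf u_j\|_\infty\le\lambda/\varphi$. Round each coordinate of each $\mathbf u_j$ towards zero to a multiple of $\beta$. This changes each linear function by at most $\beta\|\cdot\|_1$, so the resulting grid gauge $g$ satisfies
$$g^*\le g\le g^*+2\beta\|\cdot\|_1 .$$
It is therefore sound, and $\Phi(g)\le\lambda+2\beta\psi=(1+2\delta)\lambda$. Thus $\mathcal G_\lambda$ has a sound member.

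Run Algorithm 1 on $\mathcal G_\lambda$. If it returns *none*, then $\mathrm{OPT}_k\ge\lambda$. If it returns $\hat g$, sublinearity gives
$$\Phi(\hat g)\le\frac1{(1-4\delta)m}\sum_i\Phi(g_i)\le C\lambda .$$
By Th. 1 the test makes $O(kd\Lambda/\varepsilon)$ calls. Since $m=O(d\Lambda/\varepsilon)$, the system (2) has the stated size. The bodies are bounded because $\beta>0$.

*The search.* Start from $r=\operatorname{diam}_1(\mathbb F)$, for which $rB_1$ is unsound, and halve $r$ until $rB_1$ is sound. This takes $O(\log\Delta)$ calls, and some $\mathbf p\in\mathcal X$ then has $\|\mathbf p\|_1\le2r$.

By Prop. 1(a), every sound $g$ satisfies $1<g(\mathbf p)\le2r\Phi(g)/\varphi$. So its cost exceeds $\lambda_0=\varphi/(2r)$. On the other hand, the sound gauge $\|\cdot\|_1/r$ costs at most $\psi/r=2\chi\lambda_0$.

Let $\lambda_i=(1+\delta)^i\lambda_0$ and $J=\lceil\ln(2\chi)/\ln(1+\delta)\rceil$. Maintain indices $a<b$ such that $\mathrm{OPT}_k\ge\lambda_a$ and a sound polytope of cost at most $C\lambda_b$ is known. Initially $a=0$ and $b=J$. Testing the middle index lets it replace $a$ or $b$. After $\lceil\log_2J\rceil=O(\Lambda)$ tests we have $b=a+1$. The known polytope then costs at most
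$$C(1+\delta)\mathrm{OPT}_k\le(1+10\delta)\mathrm{OPT}_k\le(1+\varepsilon)\mathrm{OPT}_k .$$
This proves (a).

For (b), take $\mathcal G_\lambda=\{g+\beta\|\cdot\|_1:g\in\mathcal H,\ \Phi(g)\le\lambda\}$. By Prop. 1(a) this family is $(1+\chi/\delta)$-round. It has at most $2^s$ members, each of cost at most $(1+\delta)\lambda$. Adding $\beta\|\cdot\|_1$ preserves soundness. The same search applies, with $O(s/\varepsilon)$ calls per test. ∎

**Proof of Corollary 1.** Let $g$ be sound, and let $X_1,\dots,X_k$ be the convex pieces of $\mathcal X$. Each is disjoint from $K_g$, which has the origin in its interior. Separation gives $\mathbf u_j$ with $\langle\mathbf u_j,\cdot\rangle\le1$ on $K_g$ and $\langle\mathbf u_j,\cdot\rangle\ge1$ on $X_j$. The gauge $g'$ defined by (1) satisfies $g'\le g$, and $g'\ge1$ on $\mathcal X$. Hence $(1+t)g'$ is sound for all $t>0$, and $\mathrm{OPT}_k\le\Phi(g)$.

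For the last claim, the scores are affine on each closed activation region. Intersecting such a region with $\mathbb F$ and with $\{\sigma_j\ge\sigma_c\}$ gives a convex set, and the union of these sets is $\mathcal X$. ∎

**Proof of Theorem 3.** Put
$$\mathcal X^*=\{\mathbf u:\langle\mathbf u,\mathbf y\rangle>1\text{ for some }\mathbf y\in\mathcal D_c\}.$$
Let $K\ni\mathbf 0$ be compact and convex. If $K$ is complete, then $h_K>1$ on $\mathcal X^*$. Otherwise the completeness oracle returns $\mathbf y\in\mathcal D_c\setminus K$. Strict separation and scaling then give $\mathbf u$ with $h_K(\mathbf u)\le1<\langle\mathbf u,\mathbf y\rangle$. Thus $K$ is complete exactly when $h_K$ is sound for $\mathcal X^*$, and one completeness call simulates one soundness call for $\mathcal X^*$.

The function (1) is the support function of $\operatorname{conv}\{\mathbf 0,\mathbf u_1,\dots,\mathbf u_k\}$, and $\|\cdot\|_1/r$ is that of the cube $[-1/r,1/r]^d$. Sums of support functions correspond to Minkowski sums. So every gauge queried in the proof of Th. 2(a) is the support function of a polytope containing the origin.

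That proof uses only the oracle and a radius $r$ for which $\|\cdot\|_1/r$ is sound and $\|\cdot\|_1/(2r)$ is not. We find such an $r$ by halving a centered cube of half-side $\operatorname{diam}_1(\mathbb F)$ until it ceases to be complete. Since $\sup_{\mathbf y\in\mathcal D_c}\|\mathbf y\|_\infty\ge\operatorname{dist}_1(\mathbf 0,\mathcal X)/d$, this takes $O(\log(d\Delta))$ calls. Applying the proof to $\mathcal X^*$ gives the theorem. ∎

**Proof of Theorem 4.** We may assume $n\ge1$. Then $d\ge128\ln2$, $k\le e^{d/128}$ and $n\le d/88$. Put $M=kn$, and assume $T<M$, since otherwise there is nothing to prove.

*The instance.* Draw $\mathbf p_1,\dots,\mathbf p_M$ independently from $\gamma$. Use two classes, with scores
$$\sigma_c=1,\qquad\sigma_{c'}(\mathbf y)=\max_i\max\{0,\,2-\|\mathbf y-\mathbf p_i\|_1\}.$$
This takes $O(Md)$ neurons. Fix a centered cube $\mathbb F$ whose interior contains all the balls $\mathbf p_i+B_1$ with probability at least $23/24$. On that event, $\mathcal X=\bigcup_i(\mathbf p_i+B_1)$.

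Split the centers into $k$ groups of size $n$. Let $A_j$ have the centers of group $j$ as its rows. By (T2) with $t=\sqrt d/4$, all $A_j$ have least singular value at least $\sqrt d/2$, except with probability $ke^{-d/32}\le e^{-3d/128}\le1/8$. Call the instance *valid* if both events hold. This has probability at least $5/6$.

On a valid instance, let $\mathbf u_j$ be the least-norm solution of $A_j\mathbf u_j=2\cdot\mathbf 1$. Then $\|\mathbf u_j\|_2\le4\sqrt{n/d}<1/2$, so $\langle\mathbf u_j,\cdot\rangle>1$ on every ball of group $j$. The gauge (1) is therefore sound, and in particular $\mathbf 0\in\mathcal D_c$. By (T3),
$$\mathrm{OPT}_k\le4\sqrt{n/d}\,\sqrt{2\ln(k+1)}\le1/(2\rho).$$
A correct output thus costs at most $1/2$. By Markov's inequality its body has Gaussian measure at least $1/2$. Hence, with probability at least $\frac56\cdot\frac23>\frac12$, the output has measure at least $1/2$ and misses every ball. Call this event $E$.

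*The oracles.* On a valid instance all vertices of $\mathbb F$ lie in $\mathcal D_c$. A convex set either contains $\mathbb F$ or misses one of its vertices. Completeness queries can therefore be answered independently of the centers.

For a soundness query $K$, put $K^+=K+B_1$. Then $K$ meets $\mathbf p_i+B_1$ exactly when $\mathbf p_i\in K^+$. Inspect the centers in order and stop at the first one in $K^+$. Reveal that center, and return a point of $K\cap(\mathbf p_i+B_1)$ determined by $K$ and $\mathbf p_i$. If no center lies in $K^+$, answer that $K$ is sound. For the analysis we use these rules on invalid instances too, and we treat the output as one more query.

*Counting.* Call the inspection of an unrevealed center a *trial*. Let $U_i$ be the union of the sets $K^+$ in the trials of $\mathbf p_i$ so far. Condition on the algorithm's random bits, all earlier outcomes, and the revealed centers. An unrevealed $\mathbf p_i$ then has law $\gamma$ conditioned on the complement of $U_i$. Its next trial reveals it with probability
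$$\frac{\gamma(K^+\setminus U_i)}{1-\gamma(U_i)}\ge\gamma(K^+\setminus U_i).$$
The right side is the increase of $\gamma(U_i)$ in this trial. Each query reveals at most one center. Summing over the at most $M(T+1)$ trials gives, for the final sets $U_i$,
$$\mathbb E\sum_i\gamma(U_i)\le T+1 .$$
On $E$, the last query inspects every unrevealed center. There are at least $M-T$ of them, and each ends with $\gamma(U_i)\ge1/2$. Therefore $(M-T)/4\le T+1$, which is the claim. ∎

Propositions 2 and 3 share a construction. Let $\mathbb F=[-1,1]^d$ and $0<\theta\le1/2$. For $S\subseteq[d]$ with $|S|=t$, put
$$Z=\{\mathbf z\in\tfrac12\mathbb F:|z_i|\ge\theta\text{ for more than }d/2\text{ indices }i\},\qquad\mathcal X_S=\{\mathbf z\in Z:\max_{i\in S}|z_i|\ge\theta\}.$$
Let $s(\mathbf z)$ be the $(\lfloor d/2\rfloor+1)$-th largest of the $|z_i|$, which a sorting network computes. Put
$$f(\mathbf z)=\min\Big\{\tfrac12-\|\mathbf z\|_\infty,\ s(\mathbf z)-\theta,\ \max_{i\in S}|z_i|-\theta\Big\}.$$
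The scores $\sigma_c=1$ and $\sigma_{c'}=\max\{0,1+f\}$ define an MLP of polynomial size with $\mathcal X=\mathcal X_S$.

**Lemma 1.** For uniformly random $S$ and suitable oracles, an algorithm making at most $T$ calls returns a sound set that meets $Z$ with probability at most $(T+1)2^{-t}$.

**Proof.** Answer completeness queries with vertices of $\mathbb F$, as above. For every $K$ that meets $Z$, fix a point $\mathbf z(K)\in K\cap Z$. The soundness oracle returns $\mathbf z(K)$ whenever this point lies in $\mathcal X_S$.

Fix the algorithm's random bits. Consider the run in which each soundness query meeting $Z$ receives $\mathbf z(K)$, and all others are declared sound. This run does not depend on $S$. Including the output, it involves at most $T+1$ points $\mathbf z(K)$.

Each such point has fewer than $d/2$ coordinates of absolute value below $\theta$. It lies outside $\mathcal X_S$ only if $S$ is contained in those coordinates, which has probability at most $2^{-t}$. If all these points lie in $\mathcal X_S$, the actual run is the run just described, and its output is unsound if it meets $Z$. ∎

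In both of the next proofs, $I_S$ is the symmetric interval with radius $\theta/2$ on $S$ and radius $1$ elsewhere. It is sound.

**Proof of Proposition 2.** Take $\theta=1/d$. The axis cost of $I_S$ is at most $2t+1\le3t$. An interval that contains the origin and misses $Z$ has at least $d/2$ coordinates in which both radii are below $\theta$. Each contributes more than $1$ to the cost, so the cost exceeds $d/2$. A $d/(6t)$-approximation must therefore meet $Z$. Lemma 1 gives $(T+1)2^{-t}\ge2/3$. ∎

**Proof of Proposition 3.** Take $\theta=2^{-16}$, so that $v(I_S)=\mu$. Suppose a convex $K\ni\mathbf 0$ misses $Z$. Then $\frac12(K\cap\mathbb F)\subseteq\frac12\mathbb F\setminus Z$, so each of its points has at least $d/2$ coordinates of absolute value below $\theta$. Such points fill at most a fraction $2^d\theta^{d/2}$ of $\mathbb F$. Hence
$$v(K)^{1/d}\le4\sqrt\theta=2^{-6}<2^{-17/4}/3\le\mu^{1/d}/3 .$$
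A correct output must therefore meet $Z$. Apply Lemma 1, with $2^t=\mu^{-1/17}$. ∎

**Proof of Theorem 5.** Rescale so that $\mathbb F=[0,1]^d$, and write $\mathbf x$ for the input in these coordinates. For closed convex $Q\subseteq\mathbb F$, let $Q^{-t}=\{\mathbf y:\mathbf y+[-t,t]^d\subseteq Q\}$. This erosion can be performed one coordinate at a time. Each step removes length at most $2t$ from every line in that direction, so
$$v(Q^{-t})\ge v(Q)-2dt.\tag{4}$$

*The candidates.* Put $\delta=\mu/(12d)$. Let $\mathcal Q$ consist of the intersections of $\mathbb F$ with at most $k$ halfspaces, all coefficients in $\frac{\delta}{4d}\mathbb Z\cap[-2,2]$, that have volume at least $\mu-2d\delta$. Then $\ln|\mathcal Q|=O(kd\log(12d/\mu))$. By (4), every $Q\in\mathcal Q$ has $v(Q^{-2\delta})\ge\mu/2$.

Write each inequality of $K^*$ as $\langle\mathbf a,\mathbf y\rangle\le b$ with $\|\mathbf a\|_1=1$. We may assume $|b|\le1$ without changing $K^*\cap\mathbb F$. Round $\mathbf a$ to the grid, which changes $\langle\mathbf a,\mathbf y\rangle$ by at most $\delta/4$ on $\mathbb F$. Replace $b$ by a grid value in $[b-\delta/2,\,b-\delta/4]$. The resulting set $Q^*$ satisfies
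$$(K^*\cap\mathbb F)^{-\delta}\subseteq Q^*\subseteq K^*\cap\mathbb F .$$
By (4), $Q^*\in\mathcal Q$. Also $\operatorname{conv}(\{\mathbf x\}\cup Q^*)\subseteq K^*$ is sound.

*One iteration.* Maintain the set $V$ of those $Q\in\mathcal Q$ for which $\operatorname{conv}(\{\mathbf x\}\cup Q)$ contains no counterexample seen so far. It always contains $Q^*$. Fix a $\delta$-net $\mathcal N$ of $\mathbb F$ in $\ell_\infty$ with $|\mathcal N|\le\delta^{-d}$, and put
$$\eta=\tfrac\mu2\,(2\delta^{-d})^{-1/m}.$$
Call $\mathbf q\in\mathcal N$ *light* if $\mathbf q\in Q^{-\delta}$ for fewer than $\eta|V|$ members $Q$ of $V$.

Draw $Q_1,\dots,Q_m$ independently and uniformly from $V$, and let $W=\bigcap_iQ_i^{-2\delta}$. By Jensen's inequality,
$$\mathbb E\,v(W)=\int_{\mathbb F}\Pr[\mathbf y\in Q_1^{-2\delta}]^m\,d\mathbf y\ge(\mu/2)^m .$$
The probability that $\bigcap_iQ_i^{-\delta}$ contains a light point is at most $|\mathcal N|\eta^m\le\frac12(\mu/2)^m$. Since $v(W)\le1$, some tuple has $v(W)\ge\frac12(\mu/2)^m$ and no light point in $\bigcap_iQ_i^{-\delta}$. Choose such a tuple and query $K=\operatorname{conv}(\{\mathbf x\}\cup W)$. If $K$ is sound, return it.

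Otherwise the counterexample $\mathbf p$ lies on a segment from $\mathbf x$ to some $\mathbf y\in W$. Take $\mathbf q\in\mathcal N$ with $\|\mathbf q-\mathbf y\|_\infty\le\delta$. Then $\mathbf q\in\bigcap_iQ_i^{-\delta}$, so $\mathbf q$ is not light. Every $Q$ with $\mathbf q\in Q^{-\delta}$ contains $\mathbf y$, and is therefore refuted by $\mathbf p$. Thus at least $\eta|V|$ candidates are removed.

*The count.* There are at most $1+\eta^{-1}\ln|\mathcal Q|$ calls, and $\eta^{-1}\le(4/\mu)(12d/\mu)^{d/m}$. This proves the first claim.

For the second, take $m=\lceil\varepsilon d/(2\ln(2/\mu))\rceil$. Then $d/m\le2\ln(2/\mu)/\varepsilon$. Since $\varepsilon d\ge3$,
$$\tfrac12(\mu/2)^m=\tfrac\mu4(\mu/2)^{m-1}\ge\tfrac\mu4e^{-\varepsilon d/2}\ge\mu e^{-\varepsilon d}.\qquad∎$$

### A.4 Proofs of Section 6

**Proof of Theorem 6.** We may assume that $1/\varepsilon$ is an integer. For the Gaussian cost use the rational constants $\varphi=1/3$ and $\psi=d$.

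By Prop. 1(a), each of the three costs satisfies
$$\mathbb E\,g(Y)^2\le\Phi(g)^2\,\mathbb E\|Y\|_1^2/\varphi^2=O(d^2)\,\Phi(g)^2 .$$
A median of means of $O(d^2\delta^{-2}\log(1/\xi))$ samples therefore estimates $\Phi(g)$ within relative error $\delta/2$, except with probability $\xi$. Again by Prop. 1(a), rounding the samples to polynomially many bits adds relative error at most $\delta/2$. There are $2^{O(kd\Lambda)}$ grid gauges over all thresholds $\lambda_i$. So, with probability at least $2/3$, one sample of polynomial size estimates all their costs within relative error $\delta$.

Fix this sample. Redefine $\mathcal G_\lambda$ as the grid gauges with estimated cost at most $(1+\delta)(1+2\delta)\lambda$. If the estimates are accurate, the rounded competitor is retained, and the final ratio is at most
$$\frac{(1+\delta)^2(1+2\delta)}{(1-\delta)(1-4\delta)}\le1+16\delta=1+\varepsilon .$$
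The inequality holds because the left side is convex on $[0,1/16]$ and the bound is true at both endpoints.

Represent a grid gauge by its tuple of coefficients; Th. 1 is unaffected by repetitions in the family. Membership in $V$ is decided in polynomial time from the sample and the counterexamples. Emptiness is then an NP query, and (T4) implements step 3.

Each soundness query is a mixed integer linear program of polynomial size. The NP oracle decides it and finds a counterexample of polynomial bit length. The query size does not grow during a test, because the grid is fixed. Finally, $\operatorname{dist}_1(\mathbf 0,\mathcal X)$ is the positive optimum of a linear program of polynomial size, for some activation pattern and rival class. Hence $\log\Delta$ is polynomial too. Every output is verified, whether or not the estimates are accurate. ∎

**Proof of Proposition 4.** It suffices to replace the test in the proof of Th. 2. For $\mathbf b\in\mathbb R_{>0}^N$, let $K(\mathbf b)=\operatorname{conv}\{\mathbf 0,\mathbf y_1/b_1,\dots,\mathbf y_N/b_N\}$. Since $\varphi>0$, the $\mathbf y_j$ positively span $\mathbb R^d$. So $K(\mathbf b)$ has the origin in its interior, and its cost is at most $\sum_j\pi_jb_j$. Put
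$$R_\lambda=\Big\{\mathbf b:\ b_j\ge\delta\lambda\text{ for all }j,\quad\sum_j\pi_jb_j\le(1+2\delta)\lambda,\quad K(\mathbf b)\text{ is sound}\Big\}.$$

Suppose a sound gauge $g$ has cost at most $\lambda$. For every $\mathbf b$ in the cube $\prod_j[g(\mathbf y_j)+\delta\lambda,\ g(\mathbf y_j)+2\delta\lambda]$ we have $K(\mathbf b)\subseteq K_g$. So this cube lies in $R_\lambda$.

To separate a point $\mathbf b$ from $R_\lambda$, first check the linear constraints and then query $K(\mathbf b)$. Given a counterexample $\mathbf p$, linear programming finds $\mathbf a\ge\mathbf 0$ with $\mathbf p=\sum_ja_j\mathbf y_j$ and $\langle\mathbf a,\mathbf b\rangle\le1$. Every $\mathbf b'\in R_\lambda$ has $\langle\mathbf a,\mathbf b'\rangle>1$, since otherwise $\mathbf p\in K(\mathbf b')$.

The set $R_\lambda$ lies in a cube of side $2\lambda/\min_j\pi_j$. In polynomial time, the ellipsoid method [22] therefore either finds a point of $R_\lambda$ or encloses $R_\lambda$ in an ellipsoid of volume less than $(\delta\lambda)^N$. The first outcome gives a sound polytope of cost at most $(1+2\delta)\lambda$. The second shows that no sound gauge has cost at most $\lambda$. ∎
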